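# On Presburger Temporal Problems: the Tractability Frontier in Discrete Time with a Granularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar showed that Simple Temporal Problems remain tractable under certain restricted disjunctions. Comin and Rizzi combined these disjunctions with hyperarcs, and found one combination to be NP-complete and another to lie in NP ∩ co-NP. This work determines the whole frontier for integer time-points and constraints definable in Presburger arithmetic, provided that time-points may be required to be multiples of a fixed number $M$, the *granularity*.

Let $\Gamma$ be any finite set of Presburger relations, and consider networks of difference constraints, time windows, granularity constraints and $\Gamma$-constraints, with numbers in binary. We prove that checking consistency is either in P for every $M$, or NP-complete for all multiples $M$ of some constant. Up to time reversal there are four tractable classes, which we describe. The algorithms accelerate value iteration. They rely on Baker's theorem on linear forms in logarithms and on the recent polynomial time algorithm for $\ell_\infty$-contractions.

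## 1 Introduction

The Simple Temporal Problem (STP) [13] asks for a schedule satisfying difference constraints, and is solved by shortest paths. With arbitrary disjunctions it becomes NP-complete. A basic question in temporal reasoning is which constraints can be added to STPs without losing tractability.

Kumar [18] gave one answer, the Restricted Disjunctive Temporal Problem (RDTP). Besides difference constraints ($\mathtt t_1$), it allows unions of time windows ($\mathtt t_2$) and disjunctions of two windows on two time-points ($\mathtt t_3$). Hyper Temporal Networks [10] give another, based on hyperarcs such as $X\ge\min(Y,Z)$. They are equivalent to mean payoff games, now known to be in P (see [9]). Comin and Rizzi [11] proved that hyperarcs of one orientation are in NP ∩ co-NP together with $\mathtt t_2$-constraints, and NP-complete together with $\mathtt t_3$-constraints. They proposed the search for wider tractable classes.

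With integer data, all these problems can be posed in discrete time. There the natural constraints are those of Presburger arithmetic, the first-order theory of $(\mathbb Z;+,<,1)$. It expresses disjunctions, sums of durations, clocks with different rates, and granularities [3].

Earlier classifications cover order without addition [7, 21], and addition without order [6]. Jonsson and Lööw [17] obtained partial results with both. Over the rationals, median-closed semilinear constraints are in P [5], and tropically convex ones are in NP ∩ co-NP [4]. Over the integers, closure under minimum or median is not enough: monotone inequalities in two variables are already NP-complete [19], and propagation takes pseudo-polynomial time [8, 15].

*Contributions.* We classify all finite Presburger extensions of discrete-time STPs with time windows and a granularity (Theorem 3). Each is in P for every granularity, or NP-complete for a suitable constant granularity. The relations may have any arity, and may be non-convex or involve congruences. The degree of the polynomial depends on the language.

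Table 1 gives examples, where $[\cdot]$ is 1 if the condition holds and 0 otherwise. The frontier depends on terms of size one. For instance, $X\ge2Y+[Y\le Z]$ is hard, although it differs by at most one time unit from the tractable $X\ge 2Y$.

| Constraints added | Complexity | Cfr. |
|---|---|---|
| $X\ge\min(Y,Z)$ and $2X\ge Y+Z+[Y=3Z]$ | P | Sect. 4.2 |
| $X\ge Y+Z$ and $2X\ge3Y$ | P | Sect. 4.2 |
| $X\ge2Y$, $3X\ge Y$ and $X\ge\max(Y,Z)+[Y=Z]$ | P | Sect. 4.3 |
| $\mathtt t_3$, $X=2Y$ and $X+Y=0$ | P | Sect. 6 |
| $2X=3Y$ | NP-complete | Sect. 5.1 |
| $X=2Y$ and $X\ge\max(Y,Z)+[Y=Z]$ | NP-complete | Sect. 5.1 |
| $2X\ge Y+Z+[Y\le3Z]$ | NP-complete | Sect. 5.2 |
| $X\ge2Y+[Y\le Z]$ | NP-complete | Sect. 5.3 |

**Table 1.** Instances of Theorem 3. Hardness is for a suitable constant granularity.

The first step of the classification, into Horn, dual Horn and bijunctive languages, follows Schaefer [22] and its versions for ordered domains [12, 16]. Time windows are handled as in [11], and the search in Section 6 follows [2]. The main work lies inside the Horn case. There we show that complexity is decided by the configurations that a constraint repeats periodically as time advances.

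## 2 Background

Constants $c,C,L$ and those hidden in $O(\cdot)$ depend only on the language and the granularity. Vectors are compared coordinatewise, $\vee$ and $\wedge$ denote their maximum and minimum, and $\|\cdot\|$ is the maximum norm. We write $\mathbf 1_J$ for the indicator vector of $J$, and $e_i=\mathbf 1_{\{i\}}$.

### 2.1 Presburger Temporal Problems

**Definition 1.** Fix a finite set $\Gamma$ of Presburger relations and an integer $M\ge1$. A *network* consists of integer time-points and constraints of four types:

- ($\mathtt t_1$) $Y-X\le w$;
- ($\mathtt t_2$) $\bigvee_i(l_i\le X\le u_i)$;
- ($\mathtt g$) $X\in M\mathbb Z$;
- ($\Gamma$) $(X_1,\dots,X_k)\in R$, for $R\in\Gamma$.

The integers $w,l_i,u_i$ are written in binary. $\mathrm{TP}(\Gamma,M)$ is the problem of deciding whether a network has a feasible schedule.

We use two standard facts [14]. First, a Presburger set is a finite union of *linear sets* $z_0+\mathbb Nz_1+\dots+\mathbb Nz_s$.

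Second, a Presburger function $F:\mathbb Z^k\to\mathbb Z\cup\{+\infty\}$ is described by finitely many affine forms and a modulus $N$. A *cell* is obtained by fixing the signs of the forms and the residues of the coordinates modulo $N$. On each cell, $F$ is either $+\infty$ or affine with rational coefficients. Thus any progression $y+tNu$, with $u\in\mathbb Z^k$ and $t\in\mathbb Z$, splits into $O(1)$ *runs*, each inside one cell.

Guessing a linear set or a window for each constraint leaves an integer program. So $\mathrm{TP}(\Gamma,M)\in\mathrm{NP}$, and a consistent network has a schedule in $[-U,U]$ for a computable $U$ of polynomial bit length [20].

### 2.2 Nogoods and Rules

A *literal* is a coordinate $x_i$ (positive) or its opposite $-x_i$ (negative). A *nogood* of $R$ is a conjunction of bounds $\ell\ge a_\ell$, on distinct literals, that no tuple of $R$ satisfies. It is *prime* if no $a_\ell$ can be lowered.

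Every tuple outside $R$ satisfies a prime nogood. Indeed, start from the bounds that pin the tuple down and lower each in turn as far as possible, dropping it if it can be lowered indefinitely.

**Definition 2.** $\Gamma$ is *Horn* if every prime nogood of its relations has at most one negative literal. It is *dual Horn* if each has at most one positive literal, and *bijunctive* if each has at most two literals.

Time reversal $x\mapsto-x$ exchanges Horn and dual Horn. Since $\mathtt t_1$-constraints can shift arguments, multi-head hyperarcs come from a finite Horn language, and $\mathtt t_3$-constraints from a finite bijunctive one.

A Horn relation $R$ is closed under $\wedge$. Put $F_j(y)=\inf\{x_j: x\in R,\ x\ge y\}$. Then $x\in R$ iff $x_j\ge F_j(x)$ for all $j$. Conversely, the *rule* $X\ge F_j(Y_1,\dots,Y_k)$ is expressed by $R$, $\mathtt t_1$-constraints and auxiliary time-points.

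A *basis* of a Horn language $\Gamma$ is a finite set $\mathcal F$ of monotone Presburger functions, with values in $\mathbb Z\cup\{+\infty\}$, whose rules express $\Gamma$ and are expressed by $\Gamma$ in this way. The functions $F_j$ form a basis.

### 2.3 Two Known Theorems

**Theorem 1** (Baker; see [1]). *For every finite set of positive rationals there is a $c$ such that a product of at most $n$ of them ($n\ge2$, repetitions allowed) either equals 1 or differs from 1 by at least $n^{-c}$.*

**Theorem 2** (Fearnley, building on OpenAI's price search; see [9, Sect. 1 and 3.4]). *Let $H:[0,1]^n\to[0,1]^n$ satisfy $\|H(x)-H(y)\|\le(1-\tau)\|x-y\|$. Given an evaluation oracle for $H$, a point within $\varepsilon$ of its fixed point can be found deterministically in time polynomial in $n$, $\log(1/\tau)$ and $\log(1/\varepsilon)$.*

## 3 Gates and the Tractability Frontier

A gate is a periodic function that a rule reproduces on arbitrarily large boxes. We identify $\mathbb Z^J$ with the vectors that vanish outside $J$.

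**Definition 3.** A function $G:\mathbb Z^J\to\mathbb Z$ is *periodic* if $G(y+\rho)=G(y)+\rho_0$ for all $y$, for some $\rho\in\mathbb Z^J_{>0}$ and some integer $\rho_0$. It is a *gate* of $F$, with *tails* $J$, if moreover there are integer vectors $p,q$ such that
$$G(y)=F(p+\ell q+y)-F(p+\ell q)\qquad\text{whenever }\ell\ge\max(1,\|y\|).$$

A gate is a monotone Presburger function with $G(0)=0$. Its translates $G(y_0+\cdot)-G(y_0)$ are gates too.

**Lemma 1.** *Let $G$ be monotone, periodic and Presburger. Then $G=\hat G+O(1)$, where $\hat G$ is continuous and is linear on each of finitely many full-dimensional cones covering $\mathbb R^J$. Every gradient $\theta$ of $\hat G$ is rational and satisfies $\theta\ge0$ and $\theta\cdot\rho=\rho_0$. If $G$ is a gate of $F$, the entries of $\theta$ are coefficients of the affine functions describing $F$.*

*Proof.* We have $G(y)\le G(y+e_i)\le G(y)+\rho_0$, so $G$ is Lipschitz. Consider an open cone cut out by the linear parts of the forms describing $G$. Beyond a constant distance from its boundary, $G$ is affine on each residue class. By the Lipschitz property, all classes have the same gradient $\theta$, and $G(y)=\theta\cdot y+O(1)$ on the closed cone. This gives $\hat G$, which inherits monotonicity and periodicity. A gate inherits its description from $F$, by restricting the forms and the affine functions to $J$. ∎

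**Definition 4.** The *slopes* of a basis $\mathcal F$ are the positive entries of the gradients of its gates. They form a finite set. A slope $\lambda$ is *critical* if $1/\lambda$ is a product of slopes. A gate $G$ is:

- *gaining* if $G(t\mathbf 1)>t$ for all positive multiples $t$ of some positive integer;
- *saturating* if, for some tail $i$, $G(-e_i)<0$ and $G(te_i)=0$ for all $t\ge0$;
- *additive* if some gradient of $\hat G$ has two positive entries;
- a *critical join* if it has at least two tails and, for every tail $i$, $G(-e_i)<0$ and $\rho_0/\rho_i$ is a critical slope.

**Definition 5.** Let $\Gamma$ be bijunctive. For $R\in\Gamma$ and literals $\ell,\ell'$, put
$$F_{\ell,\ell'}(t)=\inf\{\ell'(x):x\in R,\ \ell(x)\ge t\}.$$
The *sign graph* has nodes $+$ and $-$, each with a loop labelled 1. It also has an arc labelled $\lambda>0$ from the sign of $\ell$ to that of $\ell'$ whenever $F_{\ell,\ell'}(t)=\lambda t+O(1)$ as $t\to+\infty$ or as $t\to-\infty$. The *gain* of a walk is the product of its labels. An arc is *critical* if it lies on a closed walk of gain 1.

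Powers of an integer may have negative exponents.

**Theorem 3.** *Let $\Gamma$ be a finite set of Presburger relations. Then $\mathrm{TP}(\Gamma,M)\in\mathrm P$ for every $M$ if $\Gamma$ or its time reversal is Horn and has a basis satisfying one of the following:*

- **(a)** *no gate is gaining;*
- **(b)** *no gate is saturating, and all slopes are at least 1;*
- **(c)** *no gate is saturating or additive, the critical slopes are powers of one integer, and either they all equal 1 or no gate is a critical join.*

*The same holds if:*

- **(d)** *$\Gamma$ is bijunctive and the labels of the critical arcs are powers of one integer.*

*Otherwise there is an $M_0$ such that $\mathrm{TP}(\Gamma,M)$ is NP-complete for every multiple $M$ of $M_0$.*

The proof shows that a Horn language may be tested on any one of its bases. We begin by showing where gates come from.

**Lemma 2.** *Let $F$ be monotone and Presburger, and let $Z$ be a linear set of triples $(y,F(y),L)$ with $L\ge0$. Suppose two members of $Z$ differ by $\Delta=(\rho,\rho_0,0)$, where $0\ne\rho\ge0$. Then $F$ has a gate whose tails are the support of $\rho$, whose period is $(N\rho,N\rho_0)$, and whose points $p+\ell q$ belong to triples of $Z$. If $L$ is unbounded on $Z$, these triples can be taken with $L\ge\ell$.*

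*Proof.* Write $Z=z_0+\sum_j\mathbb Nz_j$. Then $\Delta$ is an integer combination of the $z_j$. Put $z=c\sum_jz_j+\Delta$ with $c$ large. We have $z_0+\ell z+t\Delta\in Z$ for $|t|\le\ell$. If $L$ is unbounded on $Z$, the last coordinate of $z$ is positive.

Let $p$ and $q$ be the $y$-parts of $z_0$ and $z$. As $c$ is large, any form whose linear part vanishes on $q$ has linear part vanishing on $\rho$. Replace $z$ by a large multiple of $Nz$. Then, for fixed $y$, the cell of $p+\ell q+y$ is the same for all $\ell\ge\max(1,\|y\|)$.

Let $y$ be supported on the support of $\rho$. The difference $F(p+\ell q+y)-F(p+\ell q)$ is at most $\|y\|\rho_0$ in absolute value, by monotonicity. It is also affine in $\ell$, so it is a constant $G(y)$.

Adding $N\rho$ to $y$ does not change the cell. Hence $t\mapsto G(y+tN\rho)$ is affine. It stays within a bounded distance of $G(tN\rho)=tN\rho_0$, which gives the period. ∎

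A *pattern* on a set $J$ of coordinates is a Presburger condition on a point $y$ with $F(y)$ finite and on a *length* $L$. It must get stronger as $L$ grows. For each $L$, it must depend only on finitely many differences $F(y+u)-F(y)$ with $u\in\mathbb Z^J$.

The pattern is *rare* if, for some $L$, chains of occurrences with $y_{s+1}\ge y_s+\mathbf 1_J$ have bounded size. It is *slice-rare* if this holds for chains that are constant outside $J$. We always use a rare pattern with such an $L$. By periodicity, it then occurs in no gate whose tails include $J$.

**Lemma 3.** *A pattern on $J$ is rare unless it occurs at $0$, with every length, in a gate whose tails include $J$. It is slice-rare unless this happens in a gate whose tails are exactly $J$.*

*Proof.* Split the set of triples $(y,F(y),L)$ of occurrences into linear sets. Take $L$ so large that it appears only in sets on which $L$ is unbounded. A long chain has two members in one set, and Lemma 2 applies. ∎

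**Lemma 4.** *Assume that no gate is saturating. Let $G$ be a non-constant gate, and let $A$ be the set of tails on which it depends.*

1. *For $i\in A$, $\hat G(e_i)$ is a slope.*
2. *If $G$ is not additive, then $\hat G(y)=\max_{i\in A}\lambda_iy_i$ with $\lambda_i=\rho_0/\rho_i$.*
3. *Under (b) or (c), $N$ can be chosen, independently of $G$, so that $\hat G(\mathbf 1)\le1$ implies $G(y+N\mathbf 1)\le G(y)+N$ for all $y$.*

*Proof.* (1) $G$ increases somewhere on a line in direction $e_i$. If it were bounded above on that line, its translate to the last increase would be saturating. So $\hat G(e_i)>0$, and this number is an entry of a gradient.

(2) Every gradient has the form $\lambda_je_j$ with $j\in A$. So $\hat G(y+te_i)-\lambda_i(y_i+t)$ is non-increasing in $t$. For $i\in A$ it is eventually zero, by (1). Hence $\hat G(y)\ge\lambda_iy_i$.

(3) We claim that each $\lambda_i=\rho_0/\rho_i$, for $i\in A$, is a slope not exceeding 1. Under (c) this follows from (2). Under (b) we have $1\le\hat G(e_i)\le\hat G(\mathbf 1)\le1$, so $\hat G(y)=\max_{i\in A}y_i$ for $y\ge0$. Then the identity $\hat G(e_i+\rho)=1+\rho_0$ forces $\rho_i=\rho_0$.

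Let $N_0$ be the original modulus and $c$ the product of the numerators of all slopes. Put $u=(c/\lambda_i)_{i\in A}$. The function $G(y+tN_0u)-tN_0c$ is periodic in $t$ and eventually affine, hence constant. Take $N=N_0c$, and note that $N\mathbf 1\le N_0u$ on $A$. ∎

## 4 Polynomial Time Algorithms for Horn Languages

Add the identity, the binary maximum and $y\mapsto M\lceil y/M\rceil$ to $\mathcal F$. Their only slope is 1, and their gates have none of the four properties in Definition 4. So (a), (b) and (c) are unaffected.

With auxiliary variables, a network without $\mathtt t_2$-constraints becomes a system $x\ge\Phi(x)$ in $n$ variables. Each $\Phi_v$ is a function of $\mathcal F$ applied to distinct variables, its *tails*, plus a constant.

It suffices to find the least solution above a given $x^0\in[-U,U]^n$, or to report that none is bounded by $U$. Indeed, start from $x^0=-U\mathbf 1$. Whenever the least solution violates a $\mathtt t_2$-constraint, raise that time-point to its next window and solve again, rejecting if there is none. As in [11], each window is entered in this way at most once.

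### 4.1 Rounds and Quiet Intervals

The algorithms compute $x^0\le x^1\le\cdots$ by *rounds* with two properties:

- **(R1)** $x^{r+1}\ge\Phi(x^r)$.
- **(R2)** $x^{r+1}$ is reached from $x^r$ by unit steps, each raising a coordinate $v$ of the current point $y$ with $y_v<\Phi_v(y)$.

They stop when nothing changes or a value exceeds $U$. By (R2), the iterates stay below every solution above $x^0$. By (R1), an iterate that does not change is a solution. So the algorithms are correct, and it remains to bound the number of rounds by a polynomial in $n$ and $\log U$.

The *box* of an interval $[r,r']$ of rounds is $\{y:x^r\le y\le x^{r'}\}$. Fix finitely many rare patterns. An interval is *regular* if, for every $v$, its box contains no occurrence in $\Phi_v$ of any such pattern whose coordinates all increase during the interval.

**Lemma 5.** *Apart from $O(n)$ rounds, any interval splits into $O(n)$ regular intervals. The same holds for slice-rare patterns, if the tails outside the pattern are held at fixed values.*

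*Proof.* Cut greedily into minimal irregular intervals and a regular remainder. Among the intervals that are irregular because of the same variable and pattern, take every second one. Their occurrences form a chain, so there are $O(1)$ of them. ∎

**Lemma 6.** *Let $0<\delta<1$ and $\omega\ge1$. Every interval of at least $c\,n\omega\delta^{-1}\log (2U)$ rounds contains rounds $r_1<r_2$ and $r_3\ge r_2+\omega$ such that $h=x^{r_2}-x^{r_1}$ and $g=x^{r_3}-x^{r_2+\omega}$ satisfy*
$$x^{r_1+1}-x^{r_1}\le\delta h,\qquad x^{r_2+\omega}-x^{r_2}\le\delta(g\wedge h),\qquad x^{r_3+1}-x^{r_3}\le\delta g.$$

*Proof.* Choose the three indices independently and uniformly among the multiples of $\omega$ in the three thirds of the interval. Consider one of the $4n$ scalar inequalities, and vary only the index on its left side. The integer $g_v$ or $h_v$ on the right is monotone in this index and lies in $[0,2U]$. Each failure changes it by at least 1 and by a factor of at least $1+\delta$. So there are $O(\delta^{-1}\log (2U))$ failures, and a union bound applies. ∎

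Call $[r_2,r_2+\omega]$ a *quiet interval*, and let $W$ be its box. A variable $v$ that changes in it is *moving*, and satisfies $g_v,h_v\ge1/\delta$. It has been raised before, so $x^{r_2}_v\le\Phi_v(x^{r_2})$ by (R2). Together with (R1), this gives, for all $y\in W$,
$$\Phi_v(x^{r_3})-\Phi_v(y)\le(1+2\delta)g_v,\qquad \Phi_v(y)-\Phi_v(x^{r_1})\ge(1-\delta)h_v.\tag{1}$$

The *dependence graph* has the moving variables as nodes. It has an arc $u\to v$ for each $y$ with $y-e_u,y\in W$ and $\Phi_v(y-e_u)<\Phi_v(y)$.

A set $K$ of variables is *autonomous* on an interval if, on its box, the functions $\Phi_v$ with $v\in K$ depend only on $K$. If an autonomous set does not change in some round, then by (R1) and (R2) it does not change again in that interval.

List the strongly connected components of the dependence graph in topological order. Once the earlier components have made their last changes in the quiet interval, the next one is autonomous. So **a quiet interval splits into at most $n$ *turns*, in each of which one component is autonomous and changes in every round.**

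### 4.2 Nonexpansive Rounds: Classes (a) and (b)

**Lemma 7.** *Let $H:\mathbb Z^n\to\{0,\dots,U\}^n$ be monotone and polynomial time computable, with $H(y+N\mathbf 1)\le H(y)+N\mathbf 1$. Its least fixed point can be computed in polynomial time.*

*Proof.* Encode $y$ by $E(y)=(\lfloor(y_v+j)/N\rfloor)_{v,\,0\le j<N}$, and decode by $D(z)_v=\max_j(Nz_{v,j}-j)$. Both maps are monotone and $DE$ is the identity. So $E$ maps the least fixed point of $H$ to that of $EHD$. We may therefore assume $N=1$.

For real $y$, put
$$\tilde H(y)=\sup_{s\ge0}\big(H(\lfloor y+s\mathbf 1\rfloor)-s\mathbf 1\big).$$
Only $n+1$ values $s\in[0,1)$ matter. The map $\tilde H$ extends $H$, is monotone, and satisfies $\tilde H(y+s\mathbf 1)\le\tilde H(y)+s\mathbf 1$ for $s\ge0$. Hence it is nonexpansive.

Let $y^*$ be the least fixed point of $H$. Let $y$ be the fixed point of $(1-\tau)\tilde H$, where $\tau=1/(8nU)$. Then $y\le y^*$ and $\tilde H(y)\le y+\tau U\mathbf 1$.

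For some $s\in[0,1/4]$, all fractional parts of $y+s\mathbf 1$ are below $1-\tau U$. For this $s$, integrality gives $H(\lfloor y+s\mathbf 1\rfloor)\le\lfloor y+s\mathbf 1\rfloor$. Thus $y^*\le y+\frac14\mathbf 1$. Approximate $y$ by Theorem 2, and round. ∎

The *nonexpansive round* from $x$ uses the map
$$\Phi^\flat_v(y)=\min_{s\in\mathbb N}\big(\Phi_v((y-sN\mathbf 1)\vee x)+sN\big).$$
It returns the least fixed point of $y\mapsto x\vee(\Phi^\flat(y)\wedge(U+1)\mathbf 1)$.

Up to its additive constant, $\Phi_v^\flat$ is a fixed Presburger function of boundedly many coordinates of $x$ and $y$. So Lemma 7 applies after a shift. For $y\ge x$ we have $\Phi(x)\le\Phi^\flat(y)\le\Phi(y)$, which gives (R1) and (R2).

**Proposition 1.** *Under (a), polynomially many nonexpansive rounds suffice.*

*Proof.* By Lemma 3, for each $J$ the following pattern is rare:
$$F(y+jN\mathbf 1_J)>F(y)+jN\quad\text{for all }1\le j\le L.$$
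Suppose a regular interval contains a quiet interval, with $\omega=1/\delta=cn^2$ for a large $c$. Let $K$ be the set of moving variables. Put $x=x^{r_2}$, $x'=x^{r_2+1}$ and $y(t)=(x'+tN\mathbf 1_K)\vee x$. For integers $t\le1/(\delta N)$, the point $y(t)$ lies in the regular box.

Call $t$ *good* for $v\in K$ if $\Phi_v(y(t))\le x'_v+tN$. Since $\Phi^\flat(x')\le x'$, some $t\le0$ is good for $v$. Also $y(t+j)\le y(t)+jN\mathbf 1_K$. By regularity, every good $t$ in our range is therefore followed by another within distance $L$.

For $t\ge0$ the points $y(t)$ form $O(1)$ runs. So only $O(1)$ values $t\ge0$ in our range are bad for $v$. Hence some $t\ge 0$ with $t=O(n)$ is good for all $v\in K$.

By (R2), no iterate of the quiet interval exceeds $y(t)$. So that interval has $O(n^2)$ rounds, contradicting the choice of $c$. Lemmas 5 and 6 now bound the number of rounds. ∎

The next lemma serves both (b) and (c).

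**Lemma 8.** *Assume (b) or (c), and use nonexpansive rounds. Let $K$ be autonomous on an interval $I$ and change in every round of $I$. Suppose that, for $u,v\in K$ and $t\ge0$,*
$$\Phi_v(y-e_u)<\Phi_v(y)\ \Longrightarrow\ \Phi_v(y+te_u)\ge\Phi_v(y)+t-C\tag{2}$$
*whenever these three points lie in the box of $I$. Then $I$ has polynomial length.*

*Proof.* Fix the variables outside $K$ at values in the box. This gives a map $\Psi$ on $\mathbb Z^K$ that agrees with $\Phi$ on the box. A step from $y$ to $y+N\mathbf 1_K$ is *fast* for $v$ if it raises $\Psi_v$ by more than $N$. Call $v$ *tame* if no fast step starts in the box.

We prove a polynomial bound $T_d$ under the assumption that every variable of $K$ with more than $d$ tails in $K$ is tame. When $d$ is the maximum arity, this assumption is void.

If $d=0$, all variables of $K$ are tame. Then $\Phi^\flat_v(x^{r+1})=\Phi_v(x^{r+1})$ for $v\in K$ in each round $r$ of $I$. So $K$ stops changing after one round.

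Let $d\ge1$. By Lemmas 3 and 4(3), the pattern "a fast step ends at $y$, and the next $L$ steps are not fast" is slice-rare. By Lemmas 5 and 6, it suffices to exclude a quiet interval inside a regular one. We take $\omega=nT_{d-1}+1$ and $\delta=1/(cn)$ for a large $c$.

For an arc $u\to v$ within $K$, (1) and (2) give $(1+2\delta)g_v\ge g_u-C\ge(1-C\delta)g_u$. So the numbers $g_v$ in one component $K'\subseteq K$ agree up to a factor $1+O(n\delta)$.

Let $v\in K'$, and suppose all its tails in $K$ belong to $K'$. Suppose a fast step for $v$ starts at $y\in W$. Continue from $y$ for as long as those tails stay below their values in $x^{r_3}$. By regularity, any $L$ consecutive steps include a fast one. There are $O(1)$ runs, so all but $O(1)$ steps are fast. By (1),
$$(1+2\delta)g_v\ge(1+1/N)\min_{u\in K'}g_u-O(1).$$
This is false for large $c$. So $v$ is tame on $W$.

A variable of $K'$ with at least $d$ tails in $K'$ either is of this kind or has more than $d$ tails in $K$. In both cases it is tame. By monotonicity, it stays tame when $K\setminus K'$ is fixed too. So the turn of $K'$ has at most $T_{d-1}$ rounds. Splitting the quiet interval into the turns of the components of $K$ gives $\omega\le nT_{d-1}$, a contradiction. ∎

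**Proposition 2.** *Under (b), polynomially many nonexpansive rounds suffice.*

*Proof.* Consider steps of $Ne_i$, and the pattern "a step that raises $F$ ends at $y$, and each of the next $L$ steps raises $F$ by less than $N$". It is rare by Lemmas 3 and 4(1).

In a regular box, therefore, an increase is never followed, immediately or later, by $L$ consecutive steps that each gain less than $N$. There are $O(1)$ runs, so only $O(1)$ later steps gain less than $N$. This is (2). Apply Lemma 8 to each regular interval, with $K$ the set of all variables. ∎

### 4.3 Harmonic Rounds: Class (c)

Let the critical slopes be powers of $b$. A *progression rule* with label $\lambda$ states that
$$x_u\ge t\ \Longrightarrow\ x_v\ge a+\lambda(t-t_0)\qquad\text{for }t=t_0,\,t_0+N,\dots,t_1,$$
where $a$ and $\lambda N$ are integers. We call $t_1$ its *cap*.

**Lemma 9.** *Suppose each variable has a given* speed*, a power of $b$, and each rule is labelled by the speed of $v$ divided by that of $u$. The least vector above a given $x$ that satisfies all the rules can be computed in polynomial time.*

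*Proof.* Ignore a rule while $x_u<t_0$. Once $x_u\ge t_1$, apply it and delete it. It suffices to show how to close $x$ under the remaining rules, or else derive that some cap is reached. Repeating this once per activation or deletion proves the lemma.

Number the variables by decreasing speed, and first extend the rules to all $t\equiv t_0 \pmod N$. Let $S_k(t)$ be the least vector over $\mathbb Z\cup\{-\infty\}$ that has $k$-th coordinate at least $t$ and satisfies the rules out of $1,\dots,k$. Call it infinite if there is none.

Each rule has a single premise, so the vectors satisfying it are closed under $\vee$. Hence the updates $y\leftarrow y\vee S_j(y_j)$, for $j=1,\dots,k$ in this order, close $y$ under the rules out of $1,\dots,k$.

Define $P_k(s)$ as follows. Start with $s$ at $k$ and $-\infty$ elsewhere, apply the rules out of $k$, and perform the updates for $j<k$. Then $S_k(t)=P_k(s)$ for the least $s\ge t$ such that $P_k(s)$ is finite and has $k$-th coordinate $s$.

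Adding $N$ to $s$ shifts each earlier variable by a multiple of $N$. So it shifts $P_k(s)$ by a fixed multiple of the speed vector. Thus only $s<t+N$ need be tried, and $S_k$ is determined by $N$ of its values. We tabulate these for increasing $k$. After division by speeds, the entries of table $k$ are bounded by the sum of the bounds for the earlier tables plus a number of polynomial bit length. So all entries have polynomial bit length.

Now perform the updates on $x$. An update that is finite and reaches no cap is valid for the original rules. Suppose $S_k(t)$ is the first one that is not of this kind. By binary search, find the least $s\ge t$ such that $P_k(s)$ is infinite or reaches a cap.

Every $P_k(s')$ with $t\le s'<s$ is valid and raises coordinate $k$. So $x_k\ge s$ is derivable. Replay $P_k(s)$ until a cap is reached, descending in the same way into the first offending update $S_j$. Since $j<k$, the descent has polynomial length. ∎

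The *harmonic round* from $x$ builds progression rules as follows. For each $v$ and each tail $u$, consider $\Phi_v$ as a function of $x_u$ alone, from its current value up to $U$, with the other tails fixed at $x$. Split each residue class modulo $N$ into runs, and discard those where $\Phi_v=+\infty$.

- A run whose slope is critical gives one rule with that label.
- Each of the first $L+1$ points of any run gives a one-point rule for every critical label. Here $L$ is the length of the two patterns in the proof below.

Take a copy of each variable for each speed $b^j$ with $|j|\le cn$. Put each rule between all pairs of copies whose speeds match its label. Start all copies at $x\vee\Phi(x)$, apply Lemma 9, and return the maximum over the copies of each variable. This round satisfies (R1) and (R2).

**Proposition 3.** *Under (c), polynomially many rounds suffice. We use nonexpansive rounds if all critical slopes equal 1, and harmonic rounds otherwise.*

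*Proof.* **Slopes persist.** For steps of $Ne_i$, consider two patterns:

1. a step that raises $F$ ends at $y$, and the next $L$ steps leave $F$ unchanged;
2. the $L$ steps before $y$ have the same positive increment, and the next step has a different one.

The first is rare by Lemmas 3 and 4(1). A gate showing the second with every length has $\hat G(-e_i)<0$. By Lemma 4(2), it depends on tail $i$ alone. It is then periodic and eventually affine on each residue class, hence affine on it. So the second pattern is rare too.

Since there are $O(1)$ runs, there is a constant $L'$ with the following property. Suppose $F(y-e_i)<F(y)$, in a gate or in a regular box in which coordinate $i$ increases. Then all steps from $y+L'Ne_i$ onwards, up to the end of the box, have the same positive increment $\lambda N$. The number $\lambda$ is a coefficient of $F$.

Let $X_{i,\lambda}$ be the set of pairs $(y,F(y))$ such that $F(y-e_i)<F(y)$ and the step from $y+L'Ne_i$ has increment $\lambda N$. Split it into linear sets.

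Suppose $y^-\le y$ lie in one of these sets, with $y^-_i<y_i$. Lemma 2 gives a gate with $\hat G(e_i)=\lambda$. By Lemma 4(2), $\lambda$ is a slope and
$$F(y)-F(y^-)=\lambda(y_i-y^-_i).\tag{3}$$

**All cycles have gain one.** Take a regular interval starting at $r_0$. Cut it whenever the box of $[r_0,r]$ first meets one of these linear sets for some $\Phi_v$. This makes $O(n)$ pieces, so it suffices to exclude a quiet interval inside a piece.

An arc $u\to v$ of the dependence graph, with point $y$, lies in some $X_{i,\lambda}$. Label it $\lambda$. By the choice of the piece, its linear set also contains a point $y^-$ with $x^{r_0}\le y^-\le x^{r_1}$. Persistence from $y^-$, monotonicity and (3) give
$$\Phi_v(y')\ge\Phi_v(y)+\lambda(y'_u-y_u)-C\qquad\text{for all }x^{r_1}\le y'\le x^{r_3}.\tag{4}$$
Taking $y'=x^{r_3}$ and $y'=x^{r_1}$, we obtain from (1)
$$g_v\ge(1-O(\delta))\,\lambda g_u,\qquad h_v\le(1+O(\delta))\,\lambda h_u.$$
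So the labels on a simple cycle have product $1\pm O(n\delta)$. For $\delta=n^{-c}$ with $c$ large, Theorem 1 makes this product exactly 1.

Hence all labels inside a component $K$ are critical. They are also the ratios of suitable speeds $b^j$ on $K$, with $|j|=O(n)$.

**Turns are short.** It remains to bound the turn of $K$ by a polynomial, and to take $\omega$ larger than $n$ times that bound. If all critical slopes equal 1, then (4) gives (2), and Lemma 8 applies.

Otherwise, let $\bar x$ be the first iterate of the turn. Consider the points $y$ of its box with two properties:

- $J=\{u:y_u>\bar x_u\}$ is a subset of $K$ with at least two elements;
- $\Phi_v(y-e_u)<\Phi_v(y)$ for all $u\in J$.

Call the values $\Phi_v(y)$ *special* for $v\in K$. Group these points by $J$, by their labels, and by the linear sets of the corresponding intersection of sets $X_{i,\lambda}$.

If two values in one group differ by more than $C$, then (4) shows that one point exceeds the other on all of $J$. The two points agree outside $J$, so Lemma 2 gives a critical join. This is excluded. Therefore each $v$ has $O(1)$ special values.

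Consider a round $r$ of the turn, and let $\xi$ be the result of Lemma 9 on the copies of $K$ with the speeds above. For $u,v\in K$, every increase in the box of the one-variable function of $x_u$ is covered by a rule with the right label. Indeed, either it is among the first $L+1$ points of its run, or pattern 2 shows that the run has that slope. Hence $\xi_v\ge\Phi_v(x^r+(\xi_u-x^r_u)e_u)$.

If $K$ still changes in round $r+1$ of the turn, then (R2) gives $\Phi_v(\xi)>\xi_v$ for some $v\in K$, with the other variables taken from $\bar x$. Choose a minimal point between $\bar x$ and $\xi$ with this value of $\Phi_v$. It must exceed $\bar x$ in two coordinates, so the value is special. It lies in $(x^r_v,x^{r+2}_v]$. Thus every two rounds pass a special value, and the turn has $O(n)$ rounds. ∎

## 5 NP-completeness of the Remaining Horn Languages

A monotone function $f$ is *available* if, for every range $D$, a network computable in time polynomial in $\log D$ expresses $X\ge f(Y)$ for $\|Y\|\le D$.

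Constants, shifts, maxima and gates are available. So is $\lfloor y\rfloor_d=d\lfloor y/d\rfloor$ when $d$ divides $M$. For $d=M$ this is immediate, and in general it is the maximum of $\lfloor y-r\rfloor_M+r$ over $r=0,d,\dots,M-d$. We use finitely many constant moduli, and $M_0$ is their product.

Consider an acyclic circuit of available functions, of polynomial size and with values of polynomial bit length. Give each wire a time-point. The true values of the wires satisfy the constraints, and by monotonicity every solution lies above them. So we may impose "$X\ge$ the output of the circuit", even when $X$ is one of its inputs.

A value within $C$ of a multiple of $d>2C$ can be *snapped* to that multiple, by adding $C$ and rounding down. We say that $\Gamma$ *scales by* $\lambda$ if, on every range $D$, such circuits, of size polynomial in $\log D$, compute $\lambda y$ up to an error independent of $D$.

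Shifting deep into a cone of Lemma 1 computes $\theta\cdot y+O(1)$ for any gradient $\theta$. So $\Gamma$ scales by all slopes and by their products. All reductions below are from 3-SAT, with variables $z_1,\dots,z_n$ and three distinct variables per clause.

### 5.1 Hardness from Slopes

**Lemma 10.** *If $\Gamma$ scales by $p/q$ and by $q/p$, for coprime $p,q>1$, then $\mathrm{TP}(\Gamma,M)$ is NP-hard.*

*Proof.* The two scalings give constraints that hold when $qY=pX$ and that imply $|qY-pX|=O(1)$. On multiples of a large constant $d$, they therefore express $qY=pX$. Chains of these equations express $X\in dq^j\mathbb Z$ and $X\in dp^j\mathbb Z$. With $\mathtt t_1$-constraints we can then exclude any interval of residues modulo these numbers.

Let $E=dq^n$, and choose $P=dp^j>2E$ with $j=O(n)$. Take $X\in P\mathbb Z\cap[0,PE]$. Modulo $E$, it can be any multiple of $d$. Let $z_i$ be true iff $X\bmod dq^i<dq^{i-1}$. For each clause impose
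$$X=Y_0\le Z_1\le Y_1\le Z_2\le Y_2\le Z_3\le Y_3\le X+2E.$$
Require $Y_s\in\{0,E,2E\}+P\mathbb Z$, and require the residue of $Z_s$ to make the $s$-th literal true.

All $Y_s$ are congruent to $X$ modulo $E$. So $Y_s=Y_{s-1}$ is possible iff the $s$-th literal is true, while $Y_s=Y_{s-1}+E$ always leaves room for $Z_s$. The chain is therefore feasible iff the clause is satisfied. ∎

**Lemma 11.** *If some gate is additive and $\Gamma$ scales by $\alpha$ and $\beta$, where $0<\alpha<1<\beta$, then $\Gamma$ scales by every positive rational $\lambda$. Hence $\mathrm{TP}(\Gamma,M)$ is NP-hard.*

*Proof.* Let $\mu$ be the product of two positive entries of a gradient. We can compute $\mu y$ and $\mu(y+y')$ up to $O(1)$. So we can compute $\mu^{r-1}(y_1+\dots+y_r)$ up to $c^r$.

Choose $r,T=O(\log D)$ such that $(1-1/\beta)^r\lambda D$, $\alpha^Tc^r$ and $\alpha^T\mu^{r-1}D$ are all at most 1. Put $\lambda'=\lambda/(\alpha^T\mu^{r-1})$. Greedily, $\lambda'$ is a sum of at most $r$ powers $\beta^t$ with $t\ge0$, plus a remainder of at most $\max(1,(1-1/\beta)^r\lambda')$.

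Compute each $\beta^ty$, with error $O(\beta^t)$. Add the results, padding with zeros, and scale $T$ times by $\alpha$. The errors of the powers contribute $O(\lambda)$ to the output. The remainder, the additions and the final scalings contribute $O(1)$. ∎

**Lemma 12.** *If $\Gamma$ scales by an integer $b>1$ and by $1/b$, and some gate is a critical join, then $\mathrm{TP}(\Gamma,M)$ is NP-hard.*

*Proof.* Replace the period of the join $G$ by a large multiple, and work on $\rho_0\mathbb Z$ with $\rho_0$ as the unit. By rounding, scaling and snapping, we compute exactly $by$, $\lfloor y/b\rfloor$ and
$$\bar G(t)=\lfloor G(\rho_1t_1,\dots,\rho_mt_m)/\rho_0\rfloor.\tag{5}$$
We have $\bar G(t+\mathbf 1)=\bar G(t)+1$, $\bar G(0)=0$ and $\bar G(-e_i)=-1$. So $\bar G$ computes the minimum of numbers that differ by at most one.

Let $0\le X<b^n$ and $y_j=\lfloor X/b^j\rfloor$. Let $z_{j+1}$ be true iff $b$ divides $y_j$. For a literal on $z_{j+1}$, let $f\in\{0,1\}$ indicate that it is false. Then $T_j=y_j+f$ is the maximum of $y_j$ and of the numbers $\lfloor y_j-r\rfloor_b+r+1$, over the falsifying residues $r$.

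The bit $f$ can be moved to the next finer scale:
$$T_{j-1}=y_{j-1}+f=\max\Big(y_{j-1},\ \max_{0\le r<b}\big(b\min(T_j,\lfloor(y_{j-1}+1+r)/b\rfloor)-r\big)\Big).$$
Both arguments of each minimum lie in $\{y_j,y_j+1\}$. Repeating this computes $X+f$. For each clause, require $X$ to be at least the minimum of its three values $X+f$. ∎

### 5.2 Hardness from Gaining Gates

**Lemma 13.** *If some gate is gaining, then $\Gamma$ scales by a rational $\beta>1$, or the binary minimum is available.*

*Proof.* Let $G$ be gaining and $H=\{i:\rho_i=\rho_0\}$. Some tail lies outside $H$, since otherwise $G(t\mathbf 1)=t$ on multiples of $\rho_0$. For a vector $w$ on the tails outside $H$, let $E(w)$ be the least multiple $x$ of $\rho_0$ with $G(x\mathbf 1_H,w)\le x$.

By periodicity, this inequality reads $G(0,w-x\rho/\rho_0)\le0$, where $\rho$ is restricted to those tails. So it is monotone in $x$ and holds for large $x$. It fails for $x=t$ and $w=t\mathbf 1$, for all positive multiples $t$ of some integer. Hence it fails, for any $w$, once $x$ is small enough.

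Thus $E$ is finite, monotone, Presburger and available. It has period $(\rho,\rho_0)$, and $\hat E(\mathbf 1)\ge1$. If $\hat E(\mathbf 1)>1$, then $\Gamma$ scales by this number.

Otherwise some gradient $\theta$ of $\hat E$ has $\theta\cdot\mathbf 1=1$. Since $\theta\cdot\rho=\rho_0$ and no remaining $\rho_i$ equals $\rho_0$, it has two positive entries. Identifying tails computes $\mu y+(1-\mu)y'+O(1)$ for some $\frac12\le\mu<1$. Work on $d\mathbb Z$ for a suitable large constant $d$, with $d$ as the unit. By snapping, the floor and the ceiling of this average are available exactly.

Starting from $u=Y$, repeat $u\leftarrow\lceil\mu X+(1-\mu)u\rceil$. After $O(\log D)$ steps, $u=X+[Y>X]$. Likewise compute $u'=X+[Y'>X]$. Then $X\ge\lfloor\mu u+(1-\mu)u'\rfloor$ holds iff $X\ge\min(Y,Y')$.

Finally, in the original unit,
$$\min(y,y')=\max_{0\le r<d}\big(r+\min(\lfloor y-r\rfloor_d,\lfloor y'-r\rfloor_d)\big).\qquad∎$$

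**Lemma 14.** *If some gate is gaining and the binary minimum is available, then $\mathrm{TP}(\Gamma,M)$ is NP-hard.*

*Proof.* Let $G(t\mathbf 1)>t$ for all positive multiples $t$ of $d$. Let $V\ge2$ be an integer bounding $\rho_0$ and all $\rho_i$. Let $A\ge24V^2$ be a multiple of $4Vd$. Put $a_j=A^{n+1-j}$ and $m_j=a_j/(4V)$.

Take time-points $X_0=0$, $X_j$ and $Y_j\in d\mathbb Z$, with
$$X_{j-1}\le X_j\le X_{j-1}+a_j,\qquad X_j\le Y_j\le X_j+a_j.$$
By induction on $j$, we add constraints saying exactly that $Y_j-X_{j-1}=2a_jz_j$ for some $z_j\in\{0,1\}$. It then follows that $X_j=\sum_{i\le j}a_iz_i$.

Once digit $i$ exists, its weight in a signal can be changed. Suppose $|S-X_{i-1}-wz_i|\le m_i$ and $w,w'\in[a_i/V,\,3a_i/2]$. Checking both values of $z_i$ gives
$$S+(w'-w)z_i=\max\Big(\min(S,\,X_{i-1}+m_i),\ \min\big(S+w'-w,\ \max(S,\,Y_i-m_i)\big)\Big).$$

Put $t=Y_j-X_{j-1}$ and $s=X_{j-1}/V$. Start from $Y_j$ and reweight digits $j-1,\dots,1$ in this order. This gives $\rho_hs+t$, for each tail $h$. Applying $G$ gives $\rho_0s+G(t\mathbf 1)$. Reweighting digits $1,\dots,j-1$ then gives $X_{j-1}+G(t\mathbf 1)$.

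These reweightings are valid. When digit $i$ is treated, the later terms total at most $(4+2V)a_{i+1}\le m_i$.

Now require $Y_j\ge\min(X_{j-1}+G(t\mathbf 1),\,X_{j-1}+2a_j)$. Since $t$ is a multiple of $d$ in $[0,2a_j]$, this holds iff $t\in\{0,2a_j\}$.

For a clause with $f$ false literals, $X_n+f-2$ is obtained from $X_n$ by changing three weights by $\pm1$, later digits first, and shifting. Require $X_n\ge X_n+f-2$. ∎

### 5.3 Hardness from Saturating Gates

A saturating gate may offer much less than a minimum. It may change its output by a single unit, and only when its inputs run at prescribed relative speeds. Moreover, no scaling by a number below 1 need be available. We therefore create each digit while its weight is small and then amplify it, correcting rounding errors along the way.

**Lemma 15.** *If some gate is saturating and $\Gamma$ scales by a rational $\beta>1$, then $\mathrm{TP}(\Gamma,M)$ is NP-hard.*

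*Proof.* **Step 1: fine signals.** Let $Q$ be polynomially bounded in $n$; it is chosen in Step 2. Represent an integer $Y$ by the wires $\langle Y\rangle_j=\lfloor(Y-j)/Q\rfloor$ for $0\le j<Q$. Wires with other indices are shifts of these.

Shifts and maxima of such *fine signals* are computed wire by wire. If $\Pi$ divides $Q$, then $\lfloor Y\rfloor_\Pi$ is obtained by rounding the wire indices up to multiples of $\Pi$. This needs no new modulus.

Let $G$ saturate in tail 1, and define $\bar G$ by (5). Periodicity forces $G$ to have $m\ge2$ tails. Given fine signals $Y_1,\dots,Y_m$, put
$$S_i=\lfloor Y_i/\rho_i\rfloor,\qquad t_i(s)=\lfloor(S_i-s)/Q\rfloor,\qquad S=\max_{0\le s<Q}\big(s+Q\,\bar G(t(s))\big).$$
The fine signal $\rho_0S$ is computable, because
$$\rho_it_i(s)=\big\lfloor\langle Y_i\rangle_{\rho_is}\big\rfloor_{\rho_i},\qquad\langle\rho_0S\rangle_j=\max_s\big(\rho_0\bar G(t(s))+\lfloor(\rho_0s-j)/Q\rfloor\big).$$
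Scaling by $\beta$ and snapping gives an exact linear map between two lattices. The same construction, applied to this map, multiplies a fine signal by $\beta$ with error $O(1)$.

Let $t^+=\max_{i\ge2}t_i$ and $S^+=\max_{i\ge2}S_i$. Saturation gives $\min_it_i\le\bar G(t)\le t^+$, and $\bar G(t)<t^+$ whenever $t_1<t^+$. Hence
$$\min_iS_i\ \le\ S\ \le\ \min\big(S^+,\ \max(S_1,\,S^+-Q)\big).$$
Amplify the output by a constant power $\beta^j$, chosen so that all the numbers $\sigma_i=\rho_i/(\rho_0\beta^j)$ are at most $1/4$. We obtain the following primitive for reals $X,Y$, with a constant $c$ independent of $Q$.

> **(Min)** Given fine signals within $\eta\ge1$ of $\sigma_1X,\sigma_2Y,\dots,\sigma_mY$, we compute a fine signal that is at most $Y+c\eta$. If $X\ge Y-Q$, it is within $c\eta$ of $\min(X,Y)$.

**Step 2: one stage.** Let $d=1+\lceil\log_2(n+1)\rceil$. Let $\Sigma$ be the set of products of $d$ factors $\sigma_i$, and put $\sigma_*=\sigma_1^d$. Every $\sigma\in\Sigma$ satisfies $n^{-O(1)}\le\sigma\le1/(4(n+1)^2)$.

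Consider a formula with $d$ layers. Each node is a maximum of polynomially many terms $\min(X+a,Y+a')$, where $X$ and $Y$ come from the layer below. By (Min), we can evaluate it from its leaves, supplied at the scales $\sigma\in\Sigma$, provided that $X+a\ge Y+a'-Q$ in each term. A leaf reached only through first arguments is needed only at scale $\sigma_*$. The error is $2^{O(d)}=n^{O(1)}$, independently of $Q$.

Choose an integer $\Pi$ greater than twice this error. Choose a multiple $B$ of $2\Pi$ with $\sigma B\in\Pi\mathbb Z$ for all $\sigma\in\Sigma$. Put $\kappa=3nB$ and $Q=2\kappa$. All these numbers can be taken polynomially bounded in $n$.

A *task* of level $k$ is a vector $u\in\mathbb Q^k_{>0}$. Its *targets* are the vectors $w'\ge0$ in $\Pi\mathbb Z^k$ with $\|w'-u\|\le B$. To *serve* a target is to compute the fine signal $w'\cdot z=\sum_{i\le k}w'_iz_i$ exactly. At level 0 this signal is zero.

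The *base* $w$ of $u$ is given by $w_i=B\max(0,\lfloor u_i/B\rfloor-1)$. Put
$$V_0=w\cdot z,\qquad V_i=V_0+\kappa z_i\quad(1\le i\le k).$$
A target satisfies $0\le w'_i-w_i\le3B$. So $w'\cdot z$ is a convex combination of $V_0,\dots,V_k$, with coefficients independent of $z$.

If $|X-Y|\le\kappa$ and $0\le\mu\le1$, then $\mu X+(1-\mu)Y$ is within 1 of
$$\max_{j\in\mathbb Z,\ |j|\le\kappa}\min\big(X+(1-\mu)j,\ Y-\mu j\big).$$
So a binary tree with $d-1$ layers computes the combination. We put $V_k$ at its leftmost leaf, and pad with copies of $V_0$. Snapping to $\Pi\mathbb Z$ makes the result exact.

One layer remains at the bottom. It produces $V_i=\min(V_i,V_i)$ for $i<k$, and it produces $V_k$ in one of three ways.

- *Direct:* $V_k=\min(V_k,V_0+\kappa)$.
- *Input,* when $w_k=0$. Suppose $X=V_0$ if $z_k=0$, and $X\ge V_0+\kappa$ if $z_k=1$. Then $V_k=\min(X,V_0+\kappa)$.
- *Transfer,* when $w_k=0$. Let $\tilde u$ differ from $u$ only in one coordinate $l<k$, and let $\tilde w$ be its base. With $X=\tilde w\cdot z+\kappa z_k$,
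$$V_k=\max\Big(\min\big(X,\ V_0+\kappa(1-z_l)\big),\ \min\big(X+w_l-\tilde w_l,\ V_0+\kappa z_l\big)\Big).$$

In a transfer, the term selected by $z_l$ equals $V_k$ and meets the proviso. The other term has second argument $V_0\le V_k$. By the first guarantee of (Min), it is harmless even if it violates the proviso.

We have $\sigma(2B+\kappa)\le B$ for $\sigma\in\Sigma$. So the leaves of a direct stage are targets of the tasks $\sigma u$. In an input or transfer stage, the leaves other than $X$ are targets of the tasks $\sigma(u_1,\dots,u_{k-1})$ of level $k-1$, provided that $u_i\ge\kappa+2B$ for $i<k$. The leaf $X$ is needed only at scale $\sigma_*$. In a transfer, it is then a target of the single task $\sigma_*\tilde u$.

**Step 3: polynomially many tasks.** Let $\epsilon=\min\Sigma$. Let $A$ be the least multiple of $QB$ with $\epsilon^{2n+2}A/2\ge\kappa+2B$, and put $a_i=A^{n+1-i}+B$.

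A task of level $k$ is *standard* if $u_k\ge\epsilon$ and there are an index $l$ and scales $\sigma_*^{-2n}\ge s\ge s'$ such that
$$u_i=sa_i\ \text{ for } i\le l,\qquad u_i=s'a_i\ \text{ for } i>l.$$
A standard task satisfies $u_i\ge Au_k/2$ for $i<k$.

If $u_k\ge2B$, use a direct stage. It calls standard tasks of the same level, with $u_k$ at least halved.

If $u_k<2B$, then $w_k=0$. Put $s^*=\sigma_*^{-2(k-1)}$. Change the first $k-1$ coordinates one at a time, in two sweeps:

1. Set coordinates $l+1,\dots,k-1$, in this order, to $sa_i$.
2. Set every coordinate $i<k$ to $s^*a_i$. Go in increasing order of $i$ if $s^*\ge s$, and in decreasing order otherwise.

Padding with null changes gives vectors $u=u^{(0)},\dots,u^{(2k-2)}$. Serve each task $\sigma_*^tu^{(t)}$ by a transfer from the next one. The last task begins with $a_1,\dots,a_{k-1}$, and we serve it by an input stage.

The first $k-1$ coordinates of every task in this chain use at most two scales, the larger one first. By the choice of $A$, they are at least $(\kappa+2B)/\epsilon$. So the calls to level $k-1$ are legitimate and standard.

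Start from the tasks $\sigma_*(a_1,\dots,a_k)$ for $k\le n$. All coordinates that arise are at most $2^{n^{O(1)}}$. So any branch of the recursion has polynomially many direct stages at each level, and hence polynomial length.

Every scale that arises is therefore a monomial in the $m$ constants $\sigma_i$, with polynomially bounded exponents. A standard task is determined by $k$, $l$ and two scales. So only polynomially many tasks arise. The leaves of a stage depend only on its task, not on the target. Sharing them gives an acyclic circuit of polynomial size.

**Step 4: the reduction.** Put $m_i=\sigma_*A^{n+1-i}/Q$, which is an integer. Take time-points $X_0=0$ and $X_1,\dots,X_n$ with $0\le X_k-X_{k-1}\le m_k$. Define $z_k=[X_k>X_{k-1}]$. Feed the fine signal $QX_k$, whose wires are $X_k$ and $X_k-1$, to the input stages of level $k$.

Suppose $X_j=\sum_{i\le j}m_iz_i$ for all $j<k$. Then $QX_k/\sigma_*$ is a valid $X$ for these input stages, so all tasks of level at most $k$ are served correctly. The vector $(Qm_i)_{i\le k}$ is a target of $\sigma_*(a_1,\dots,a_k)$. Require $X_k$ to be at least wire 0 of that signal. This holds iff $X_k=\sum_{i\le k}m_iz_i$. By induction, the feasible values of $X_1,\dots,X_n$ correspond exactly to the assignments $z$.

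For a clause with $f$ false literals, $QX_n+\Pi(f-2)$ is a shifted target of $\sigma_*(a_1,\dots,a_n)$. Require $X_n$ to be at least its wire of index $1-Q$. That wire equals $X_n+\lceil\Pi(f-2)/Q\rceil$, so the requirement holds iff $f\le2$. ∎

**Proposition 4.** *If a basis of a Horn language $\Gamma$ satisfies none of (a), (b), (c), then $\mathrm{TP}(\Gamma,M)$ is NP-hard for all multiples $M$ of some $M_0$.*

*Proof.* As (a) fails, Lemmas 13 and 14 give either hardness or a scaling by some $\beta>1$. By Lemma 15, we may then assume that no gate is saturating. As (b) fails, some slope is below 1. By Lemma 11, we may assume that no gate is additive.

$\Gamma$ scales by every element of the group generated by the critical slopes. By Lemma 10, we may assume that all elements of this group that exceed 1 are integers. The group is then trivial, or generated by the least such integer $b$. As (c) fails, it is not trivial and there is a critical join. Lemma 12 applies. ∎

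## 6 Bijunctive Languages and the Proof of the Dichotomy

**Proposition 5.** *Let $\Gamma$ be bijunctive. Under (d), $\mathrm{TP}(\Gamma,M)\in\mathrm P$ for every $M$. Otherwise it is NP-hard for all multiples $M$ of some $M_0$.*

*Proof.* Assume (d). Describe a box by a lower bound $x_\ell$ for every literal $\ell$. Call the box *closed* if the ends of its intervals satisfy the $\mathtt t_2$-constraints, and $x_{\ell'}\ge F_{\ell,\ell'}(x_\ell)$ for all other constraints.

The largest closed sub-box of a given box is computed by Proposition 3, with windows handled as in Section 4. A rule is switched on when its value first exceeds $-\infty$, and is treated as constant below that point. The basis consists of unary functions and the maximum, so no gate is saturating, additive or a join. The proof of Proposition 3 needs only that the labels on cycles of gain 1 are powers of $b$. This holds, because each such cycle projects to a closed walk in the sign graph.

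If the network is consistent, every non-empty closed box contains a solution. To see this, take any solution and clamp each coordinate to the box. The $\mathtt t_2$-constraints remain satisfied. Suppose the clamped point satisfies a prime nogood $\ell\ge a\wedge\ell'\ge a'$. If $x_\ell\ge a$, closedness would give $\ell'<a'$ on the whole box. So $x_\ell<a$, and the original solution had $\ell\ge a$. Likewise it had $\ell'\ge a'$, a contradiction. Shorter nogoods are treated in the same way.

Start from the closure of $[-U,U]^n$. Repeatedly halve an interval, and keep the closure of either half if it is non-empty. After $O(n\log U)$ steps we have rejected, or we have a single point to test.

Now suppose (d) fails. Both $F_{\ell,\ell'}(t)>s$ and $F_{-\ell',-\ell}(-s)>-t$ say that no tuple has $\ell\ge t$ and $\ell'\le s$. So every arc $\varsigma\to\varsigma'$ labelled $\lambda$ has a mirror arc $-\varsigma'\to-\varsigma$ labelled $1/\lambda$.

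Let $\mathcal G$ be the group of those $\lambda$ for which both $\lambda$ and $1/\lambda$ are gains of closed walks at $+$. By mirroring, the node $-$ gives the same group. Chaining constraints along a walk shows that $\Gamma$ scales by every element of $\mathcal G$. Here a wire of sign $-$ is stored as its opposite.

If Lemma 10 does not apply, then $\mathcal G$ consists of powers of an integer $b\ge 2$, which we choose not to be a perfect power. The label of a critical loop lies in $\mathcal G$. A critical arc between different signs, labelled $\mu$, has a return arc labelled $\nu$. Their mirrors show that $\mu\nu$ and $\mu/\nu$ lie in $\mathcal G$. Hence $\mu^2$ is a power of $b$, and so is the rational $\mu$. This would give (d). ∎

*Proof of Theorem 3.* Membership in NP was noted in Section 2.1. Propositions 1–5 and time reversal settle all Horn, dual Horn and bijunctive languages. Suppose $\Gamma$ is none of these.

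Take a prime nogood of some $R\in\Gamma$, a fresh tuple $x\in R$, and a time-point $P_\ell\in\{0,1\}$ for each literal of the nogood. Impose
$$x_i\ge a_\ell-1+P_\ell\ \text{ if }\ell=x_i,\qquad x_i\le P_\ell-a_\ell\ \text{ if }\ell=-x_i.$$
By primality, this excludes exactly one assignment to the $P_\ell$: the one with 1 on the positive literals and 0 on the negative ones. Fixing some $P_\ell$ gives the sub-clauses.

Since $\Gamma$ is neither Horn nor dual Horn, we obtain $P\vee P'$ and $\neg P\vee\neg P'$, and hence negation. Since it is not bijunctive, we obtain a clause on three variables. These express 3-SAT. ∎

## 7 Conclusions and Future Works

For finite Presburger languages in discrete time with a granularity, Theorem 3 locates the whole tractability frontier. RDTPs lie in class (d), and hyperarcs of one orientation with time windows lie in class (a). Unless P = NP, the only extensions tractable for every granularity are those in classes (a)–(d).

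Two questions remain. The reductions of Sections 5 and 6 use rounding to a constant granularity, and we have not classified $\mathrm{TP}(\Gamma,1)$ for all the languages they cover. Also, our running times are high-degree polynomials that depend on $\log U$. Strongly polynomial algorithms, as known for RDTPs, would be the next step.
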